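# Task Selection in Multitask Least Squares: How Many Training Runs Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training runs are needed to find, among $k$ source tasks, a subset whose target validation loss is within $\epsilon$ of the best. The learner is least squares with a shared parameter of any dimension. Losses are normalized, and adding all sources multiplies the curvature of the objective by at most $\kappa\ge2$. The tasks are otherwise arbitrary. Each run reveals only the validation loss, with Gaussian noise. For fixed $\kappa$ and $\epsilon$ and large $k$, we prove that the optimal worst-case number of runs is $k^{(1+o(1))\,c(\kappa)\log(1/\epsilon)}$, where $o(1)$ vanishes as $\epsilon\to0$. The constant is explicit and grows like $\frac14e^{\pi^2\sqrt\kappa/8}$. If runs may use fractional task weights, while the goal is still a subset, the sharp constant grows only like $\sqrt\kappa/2$. This exponential gap persists without noise. The upper bounds use nonadaptive surrogate models, and the lower bounds hold for all adaptive algorithms. The main step shows that every real-analytic function that extends past an explicit ellipse is, up to scale and shift, the validation loss of a regression problem, as a function of the fraction of sources used.

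## 1 Introduction

How many models must one train to find the source tasks that help a target task most? Exhaustive search over $k$ sources takes $2^k$ runs. Methods based on pairwise affinity take about $k$ runs, but do not measure how sources interact [9, 20].

Task modeling [1, 14] trains on random subsets $S$, fits a linear surrogate to the validation losses $f(S)$, and minimizes the surrogate. For a fixed subset size, the fitted coefficients converge after nearly linearly many runs. However, their convergence does not make the selected subset good. The selection guarantee in [1] assumes isotropic features and two separated groups of tasks. This leaves open whether polynomially many runs suffice for arbitrary tasks, and what the best method can achieve.

We answer these questions for least squares with a bounded condition number $\kappa$, when the algorithm observes only validation losses.

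**Results.** With noisy losses and $k$ large, we determine the exponent of $k$ in the optimal number of runs, to leading order in $\log(1/\epsilon)$ (cf. Theorem 2.1). When $\epsilon$ is below a fixed inverse power of $\kappa$, the exponents are

$$\Theta\big(e^{\pi^2\sqrt\kappa/8}\log(1/\epsilon)\big)\ \text{ for runs on subsets},\qquad \Theta\big(\sqrt\kappa\,\log(1/\epsilon)\big)\ \text{ for runs with weights}.$$

Three conclusions follow. First, for fixed $\kappa$ and $\epsilon$, polynomially many runs suffice in every dimension, with no assumption that the tasks are related. Second, for small $\epsilon$, no method achieves a nearly linear number of runs in the worst case. Third, training only on subsets is exponentially more expensive in the exponent, even though the goal is to choose a subset.

The optimal exponent for subset runs is attained by a variant of task modeling. It estimates higher-order coefficients from random subsets and multiplies each order by a fixed filter. Without the filter, the least-squares surrogate can diverge as its order grows, once $\kappa>3+2\sqrt2$ (cf. Proposition 3.2).

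**Summary.** One ellipse in the complex plane governs the cost of selection from subset runs. Averaged multitask losses extend analytically to this ellipse, which gives the algorithm. Conversely, regression problems realize every function that is analytic slightly beyond it (cf. Theorem 3.1), which gives the lower bound. Section 2 presents the method and the main theorem. Section 3 describes the hard instances. Appendix A contains all proofs.

### 1.1 Related work

*Surrogate Models:* Task modeling builds on datamodels [13]. Saunshi et al. [19] use Fourier analysis to study the average error of linear surrogates. Zhang et al. [23] fit kernel surrogates for task attribution. Gunn [11] predicts the effect of deleting data to arbitrary accuracy, using derivatives of the training algorithm and a stability assumption. These works do not determine the number of runs needed for selection.

*Optimization from Noisy Values:* The closest upper bound is due to van Doornmalen et al. [6]. They show that order $k^{r+1}$ noisy values are necessary and sufficient to learn a bounded polynomial of degree $r$ uniformly on the cube. Our estimation step has the same rate. A multitask loss is not a low-degree polynomial, and our problem is to find the order that matters. Our lower bounds hide a direction behind a flat link function, as in polynomial and ridge bandits [12, 18]. The noiseless argument follows lower bounds for adaptive sensing [2]. The new step is to find which link functions regression can produce.

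*Analytic Continuation:* Resumming Taylor coefficients through a map of the disc is the basis of Barvinok's interpolation method [3]. Eskenazis and Ivanisvili [7] apply conformal maps to the noise operator on the cube. Our filter is a classical optimal recovery formula [17]. Our change of variables for task weights is the one used for composite materials by Eyre and Milton [8].

*Designing Learning Curves:* Chen et al. [5] prescribe the ascents and descents of regression risk as features are added. We prescribe its exact values as sources are added, under a bound on the condition number. The construction uses free projections [15, 22].

## 2 Methodology

### 2.1 Preliminaries

**Problem setup.** All tasks share a parameter $\beta\in\mathbb R^p$, where $p$ is arbitrary. The target's training objective, including any ridge penalty, is a strongly convex quadratic. After an affine change of coordinates, it equals $\|\beta\|^2$ plus a constant. Source $i$ has data $(X_i,y_i)$, and the target has validation data $(V,v)$. For weights $w\in[0,1]^k$, let

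$$\beta_w=\arg\min_\beta\ \|\beta\|^2+\sum_{i=1}^kw_i\|X_i\beta-y_i\|^2,\qquad f(w)=\|V\beta_w-v\|^2. \tag{1}$$

When $w$ is the indicator of $S$, we write $\beta_S$ and $f(S)$. The class $\mathcal C_k(\kappa)$ contains all instances with

$$\mathrm{Id}+\sum_iX_i^\top X_i\preceq\kappa\,\mathrm{Id},\qquad \sum_i\|y_i\|^2\le1,\qquad \|V\|\le1,\qquad\|v\|\le1. \tag{2}$$

The first condition says that the target supplies at least a $1/\kappa$ share of the curvature. For example, suppose features have norm at most one, the ridge penalty is $\lambda$, and source losses are divided by the total number of source samples. Then one can take $\kappa=1+1/\lambda$ for every $k$. The other conditions fix the scale. They imply $\|\beta_w\|\le1$ and $0\le f\le4$.

*Training runs:* A run with weights $w$ returns $f(w)$ plus independent $\mathcal N(0,\sigma^2)$ noise. It is a *subset run* if $w\in\{0,1\}^k$. An algorithm may be randomized and adaptive, and it sees only these values. On every instance in $\mathcal C_k(\kappa)$, it must output $\hat S$ such that, with probability at least $2/3$,

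$$f(\hat S)\le\min_Sf(S)+\epsilon.$$

Let $N_{\rm sub}$ be the least positive number of subset runs that suffices. Let $N_{\rm wt}$ be the least such number when all weights are allowed.

**Notations.** We identify $S$ with $x\in\{-1,1\}^k$, where $x_i=1$ if $i\in S$, and write $\bar f(x)=f(S)$. Let $x^A=\prod_{i\in A}x_i$. Let $\bar f^{=j}$ be the degree-$j$ part of $\bar f$ in this basis. Define

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad h=\log\frac1\rho,\qquad \Gamma(g)=4\sum_{\substack{n,l\ge1\\ n,l\text{ odd}}}\frac1l\,e^{-nl\pi^2/(4g)}. \tag{3}$$

Let $E_g=\{\cos\vartheta:|\mathrm{Im}\,\vartheta|<g\}$. This is the open ellipse with foci $\pm1$ and minor semi-axis $\sinh g$. Let $\psi_g$ be its conformal map onto the unit disc with $\psi_g(0)=0$ and $\psi_g'(0)>0$. Lemma A.1 shows that $\psi_g(1)=e^{-\Gamma(g)}$.

### 2.2 The optimal number of runs

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds. Let $\kappa\ge2$, $0<\epsilon\le e^{-2}$ and $0\le\sigma\le1$. Put $L=\log(1/\epsilon)$ and $\Delta=C\log(\kappa L)$. Let $k$ be sufficiently large in terms of $\kappa,\epsilon,\sigma$. If $\sigma>0$, then*

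$$\frac{L-\Delta}{\Gamma(h)}\le\log_kN_{\rm sub}\le\frac{L+\Delta}{\Gamma(h)},\qquad\quad \frac{L-\Delta}{h}\le\log_kN_{\rm wt}\le\frac{L+\Delta}{h}. \tag{4}$$

*If $\sigma=0$, both upper bounds still hold, and*

$$\log_kN_{\rm sub}\ge\frac{L-\Delta}{2\,\Gamma(h)}. \tag{5}$$

*The upper bounds are attained by nonadaptive algorithms that, with probability $0.99$, predict $f(S)$ within $\epsilon/2$ for all $S$ simultaneously.*

Since $1/h=\sqrt\kappa/2+O(\kappa^{-1/2})$, we have $1/\Gamma(h)\sim\frac14e^{\pi^2\sqrt\kappa/8}$ as $\kappa\to\infty$. Table 1 evaluates both constants.

Table 1: The coefficient of $\log(1/\epsilon)$ in the exponent of $k$.

| $\kappa$ | 2 | 10 | 25 | 100 |
|---|---|---|---|---|
| Subset runs, $1/\Gamma(h)$ | 0.93 | 10.8 | 110 | $5.5\times10^4$ |
| Weighted runs, $1/h$ | 0.57 | 1.53 | 2.47 | 4.98 |

*Remark.* The theorem counts training runs only, and minimizing the surrogate may take exponential time. We have not optimized $C$ or the threshold on $k$. The lower bounds are informative once $L>\Delta$.

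### 2.3 Selecting tasks with a filtered task model

Fix a subset $x$. Draw a random sign vector whose coordinates are independent with means $tx_i$. Its expected loss is

$$F_x(t)=\sum_jt^j\,\bar f^{=j}(x). \tag{6}$$

Uniformly random runs estimate the first Taylor coefficients of $F_x$ at zero. The loss we want is $F_x(1)$. We show that $F_x$ is bounded on any ellipse slightly smaller than $E_h$, independently of $k$ and $p$. Thus, it can be continued from $0$ to $1$ through the conformal map.

Set $\eta=h^2/(12L)$, $M=100/\eta^2$, $\psi=\psi_{h-\eta}$ and $\tau=\psi(1)$. Define the order and the filter by

$$r+1=\Big\lceil\frac{\log(8M/\epsilon)}{\Gamma(h-\eta)}\Big\rceil,\qquad \lambda_j=\sum_{l=j}^r\big(\tau^l-\tau^{2r+2-l}\big)\,[u^l]\big(\psi^{-1}(u)\big)^j, \tag{7}$$

where $[u^l]$ extracts a Taylor coefficient. Neither depends on $k$ or on the data.

> **Algorithm 1: Task selection with a filtered task model**
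>
> **Input:** $\kappa$, $\epsilon$, and a number of runs $n=O_{\kappa,\epsilon}(k^{r+1})$.
>
> 1. Train on independent uniform subsets $x^{(1)},\dots,x^{(n)}$, and observe losses $Y_1,\dots,Y_n$.
> 2. For each $|A|\le r$, compute $\hat\theta_A=\frac1n\sum_iY_i\,(x^{(i)})^A$.
> 3. Output a minimizer of $\hat g(x)=\sum_{|A|\le r}\lambda_{|A|}\hat\theta_A\,x^A$.

With weights, the algorithm can move from a central weighting to $x$ along a deterministic path. The loss along this path is analytic in a disc that contains $E_h$ and has radius $1/\rho$. For large $\kappa$ the ellipse is thin, so continuation inside it is far slower. This explains the gap in Table 1.

## 3 Hard Instances

For a set $T$ of sources, let $t_T=2|S\cap T|/|T|-1$, with $t_\emptyset=-1$. This measures the fraction of $T$ used in training. The next result shows that the ellipse $E_h$ cannot be enlarged.

**Theorem 3.1.** *Let $\kappa\ge2$, $0<\eta\le1$ and $\delta=\eta^{11}/(4\cdot10^{11}\kappa^4)$. Let $G$ be holomorphic on $E_{h+2\eta}\times E_{h+2\eta}$, bounded by one there, and real on $[-1,1]^2$. For every $k$ and all $T,T'\subseteq\{1,\dots,k\}$, some instance in $\mathcal C_k(\kappa)$ satisfies*

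$$f(S)=c_0+\delta\,G(t_T,t_{T'})\quad\text{for every }S,$$

*where $c_0$ depends only on $\kappa$ and $\eta$.*

The building block is a high-dimensional regression whose feature space is in generic position relative to its samples. Its prediction has two branch points on the boundary of $E_h$. As the ratio of features to samples varies, these points trace the whole boundary. We combine such blocks by inverting an integral transform that Legendre polynomials diagonalize. The resulting dimension can be as large as $2^k$.

For the lower bound, we hide a subset $\zeta\in\{-1,1\}^k$ and take the loss $c_0-\delta\phi(\langle\zeta,x\rangle/k)$. Here $\phi$ approximates a multiple of the $r$-th power of a conformal map. The hidden subset gains about $\delta e^{-r\Gamma(h)}$, while any run chosen without knowledge of $\zeta$ sees a signal of order $k^{-r/2}$.

Theorem 3.1 also explains why Algorithm 1 needs a filter. With unlimited uniformly random runs, the least-squares surrogate of order $r$ is $\sum_{j\le r}\bar f^{=j}$. Let $e_r(\kappa)$ be the supremum of its absolute error over all $k$, all instances in $\mathcal C_k(\kappa)$, and all subsets.

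**Proposition 3.2.** *If $2\le\kappa<3+2\sqrt2$, then $e_r(\kappa)$ decays geometrically in $r$. If $\kappa>3+2\sqrt2$, it grows at least geometrically.*

## 4 Conclusion

For least squares with a bounded condition number, we found the sharp leading exponent for selecting source tasks from noisy validation losses. Random subsets and a polynomial surrogate attain it among methods that train on subsets, provided the surrogate is filtered. Fractional weights reduce the exponent exponentially in $\sqrt\kappa$. For noiseless subset runs, a factor of two remains between our bounds on the exponent.

# A Proofs of Theorems 2.1 and 3.1 and Proposition 3.2

**Notations:** Let $b=\kappa-1\ge1$. Note that $2/\sqrt\kappa\le h<2$. We write $\lesssim$ for an inequality up to a factor independent of $k$. Constants in $O(\cdot)$ are absolute.

Let $\mathsf T_j$ and $P_j$ be the Chebyshev and Legendre polynomials. On $[-1,1]$, both are bounded by one and hence have total variation at most $2j$. We use two facts due to Bernstein [21].

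- **(B1)** A polynomial of degree at most $j$ that is bounded by one on $[-1,1]$ is bounded by $e^{gj}$ on $E_g$.
- **(B2)** A holomorphic function bounded by one on $E_g$ equals $\sum_ja_j\mathsf T_j$ there, with $|a_j|\le2e^{-gj}$.

**Lemma A.1.** *We have $\psi_g(1)=e^{-\Gamma(g)}$. If $\eta=h^2/(12L)$ and $|g-h|\le3\eta$, then $\Gamma(g)=O(1)$, and both $\log(\Gamma(g)/\Gamma(h))$ and $\log(g/h)$ are $O(1/L)$.*

*Proof.* Let $\vartheta_n=\pi/2+n\pi$. On the strip $|\mathrm{Im}\,\vartheta|\le g$, compare

$$|\psi_g(\cos\vartheta)|\qquad\text{and}\qquad\prod_{n\in\mathbb Z}\Big|\tanh\frac{\pi(\vartheta-\vartheta_n)}{4g}\Big|.$$

Both are $2\pi$-periodic, equal one on the boundary, and vanish to first order exactly at the $\vartheta_n$. The logarithm of their ratio is harmonic, so it vanishes by the maximum principle. By symmetry, $\psi_g(1)>0$. Setting $\vartheta=0$ and using $-\log\tanh u=2\sum_{l\text{ odd}}e^{-2lu}/l$ gives the first claim.

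Next, $3\eta\le h/4$, so $3h/4\le g\le5/2$ and $q=e^{-\pi^2/(4g)}<1/2$. By equation (3), $4q\le\Gamma(g)=O(q)$ and $q\,d\Gamma/dq=O(q)$. Thus $(\log\Gamma)'(g)=O(h^{-2})$. The remaining claims follow by integration. □

## A.1 Upper bounds in Theorem 2.1

The following function maps $[-1,1]$ increasingly onto $[0,1]$:

$$\omega(u)=\frac{\rho(1+u)}{(\sqrt\kappa-1)(1-\rho u)}.$$

We apply it to vectors coordinatewise. In particular, $f(\omega(x))=\bar f(x)$.

**Lemma A.2.** *For every instance in $\mathcal C_k(\kappa)$, there are homogeneous polynomials $p_j$ of degree $j$ such that, on $[-1,1]^k$,*

$$f(\omega(u))=\sum_{j\ge0}p_j(u),\qquad|p_j(u)|\le25(j+1)\rho^j.$$

*Proof.* Stack the source data into $X$ and $y$. Let $W$ and $Z$ be diagonal, with entries $\omega(u_i)$ and $\rho u_i$ on the rows of task $i$. Then $\beta_w=X^\top(\mathrm{Id}+WXX^\top)^{-1}Wy$. Put

$$a=\sqrt\kappa-1,\qquad D=a\,\mathrm{Id}+\rho XX^\top,\qquad B=(a\,\mathrm{Id}-XX^\top)D^{-1}.$$

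Since $a(\mathrm{Id}-Z)W=\rho\,\mathrm{Id}+Z$, we have $a(\mathrm{Id}-Z)(\mathrm{Id}+WXX^\top)=(\mathrm{Id}-ZB)D$. Therefore,

$$\beta_w=X^\top D^{-1}(\mathrm{Id}-ZB)^{-1}(\rho\,\mathrm{Id}+Z)\,y.$$

The function $(a-s)/(a+\rho s)$ decreases from $1$ to $-1$ on $[0,b]$, so $\|B\|\le1$. Also $\|Z\|\le\rho$, and $\|X^\top D^{-1}\|\le1/(2\sqrt{a\rho})\le2$ because $\kappa\ge2$.

Expand the inverse as a geometric series. The degree-$j$ part of $\beta_w$ has norm at most $4\rho^j$. Hence, that of $V\beta_w-v$ has norm at most $5\rho^j$. Expanding the squared norm finishes the proof. □

**Lemma A.3.** *Let $0<\eta<\min(h,1)$ and $M=100/\eta^2$. For every $x$, we have $|F_x|\le M$ on $E_{h-\eta}$. Moreover, the filter in equation (7) satisfies*

$$\Big|\bar f(x)-\sum_{j\le r}\lambda_j\bar f^{=j}(x)\Big|\le M\tau^{r+1}.$$

*Proof.* For $t\in[-1,1]$, let $x'$ have independent sign coordinates with means $tx_i$. Then $F_x(t)=\sum_j\mathbb E\,p_j(x')$. The $j$-th term is a polynomial in $t$ of degree at most $j$, bounded by $25(j+1)e^{-hj}$ on $[-1,1]$. By (B1), it is bounded by $25(j+1)e^{-\eta j}$ on $E_{h-\eta}$. These bounds sum to $25/(1-e^{-\eta})^2\le M$. By the identity theorem, the series equals $F_x$ throughout the ellipse.

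Write $F_x(\psi^{-1}(u))=\sum_la_lu^l$. On the unit circle, $u^{-r-1}F_x(\psi^{-1}(u))$ is bounded by $M$. So is its Poisson integral at $\tau$, which equals $\sum_la_l\tau^{|l-r-1|}$. Multiplying by $\tau^{r+1}$ gives

$$\Big|F_x(1)-\sum_{l\le r}a_l\big(\tau^l-\tau^{2r+2-l}\big)\Big|\le M\tau^{r+1}.$$

Finally, substitute $a_l=\sum_{j\le l}\bar f^{=j}(x)\,[u^l](\psi^{-1}(u))^j$. □

**Lemma A.4.** *Let $(x^{(i)},Y_i)$ be i.i.d., with $x^{(i)}$ uniform and $\mathbb E[|Y_i|^l\mid x^{(i)}]\le l!B^l$ for all $l\ge2$. Form $\hat g$ as in Algorithm 1, with any filter bounded by $\bar\lambda$. Suppose $B,\bar\lambda\ge1$. Then $n=O\big((B\bar\lambda/\epsilon)^2(k+1)^{r+1}\big)$ samples ensure $\max_x|\hat g(x)-\mathbb E\hat g(x)|\le\epsilon/4$ with probability $0.99$.*

*Proof.* Let $d=(k+1)^r$. For fixed $x$, $\hat g(x)$ is the average of $Y_iJ_i$, where $J_i=\sum_{|A|\le r}\lambda_{|A|}(x^{(i)})^Ax^A$. We have $|J_i|\le\bar\lambda d$, and $\mathbb EJ_i^2\le\bar\lambda^2d$ by orthogonality. Thus,

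$$\mathbb E|Y_iJ_i|^l\le l!\,(B\bar\lambda)^2d\,(B\bar\lambda d)^{l-2}.$$

Bernstein's inequality [4, Theorem 2.10] bounds the failure probability by $2\exp\big(-\Omega(n\epsilon^2/(B^2\bar\lambda^2d))\big)$. Take a union bound over the $2^k$ subsets. □

*Proof of the upper bounds.* Let $\eta=h^2/(12L)$, so that $\log M=O(\log(\kappa L))$.

For subset runs, Lemma A.3 and equation (7) bound the bias of $\hat g$ by $\epsilon/8$. Lemma A.4 applies with $B=5$. Hence, $n\lesssim k^{r+1}$ runs give uniform error at most $\epsilon/2$.

For weighted runs, take instead $r+1=\lceil\log(8M/\epsilon)/(h-\eta)\rceil$ and $\lambda_j=1$. By Lemma A.2, $\sum_{j>r}|p_j|\le Me^{-(h-\eta)(r+1)}\le\epsilon/8$. Let $J=\lceil\log^2k\rceil$, and define

$$\nu(t)=\sum_{l\le J}(2l+1)\Big(\sum_{j\le r}\frac{P_l^{(j)}(0)}{j!}\Big)P_l(t).$$

For $t$ uniform on $[-1,1]$ and $j\le J$, orthogonality gives $\mathbb E[\nu(t)t^j]=1$ if $j\le r$, and zero otherwise. Markov's inequality for polynomials gives $|P_l^{(j)}(0)|\le J^{2j}$. So $\max|\nu|$ is polylogarithmic in $k$.

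In each run, draw $x$ and $t$ independently and uniformly, and train with weights $\omega(tx)$. Let $Y$ be $\nu(t)$ times the observed loss. By Lemma A.2,

$$\mathbb E[Y\mid x]=\sum_{j\le r}p_j(x)+e(x),\qquad|e(x)|\le\max|\nu|\sum_{j>J}25(j+1)\rho^j.$$

The error $e$ decays faster than any power of $k$. Now $\mathbb E\hat g$ is the projection of $\mathbb E[Y\mid x]$ onto degrees at most $r$. It therefore differs from $\sum_{j\le r}p_j$ by at most $(k+1)^r\max|e|\le\epsilon/8$ for large $k$. Lemma A.4 with $B=5\max|\nu|$ gives uniform error at most $\epsilon/2$.

In both cases, a minimizer of $\hat g$ is $\epsilon$-optimal, and $k^{r+2}$ runs suffice for large $k$. Lemma A.1 turns the two choices of $r$ into the upper bounds in equation (4). □

## A.2 Proof of Theorem 3.1

We temporarily allow parameters and data in real Hilbert spaces. A vector-valued map $\Phi$ on subsets has *cost at most $B$* if $\Phi(S)=V\beta_S-v$ for some instance with

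$$\sum_iX_i^*X_i\preceq b\,\mathrm{Id},\qquad\sum_i\|y_i\|^2\le B^2,\qquad\|V\|\le1,\qquad\|v\|\le B.$$

Suppose each $\Phi_j$ has cost at most $B_j$. The following rules hold.

- **(R1)** The direct sum $\bigoplus_j\Phi_j$ has cost at most $(\sum_jB_j^2)^{1/2}$. To see this, take the direct sum of the instances.
- **(R2)** For a bounded operator $N$, the map $N\Phi_1$ has cost at most $\|N\|B_1$. Scale the labels by $\|N\|$, and use $NV/\|N\|$ and $Nv$.
- **(R3)** The sum $\sum_j\Phi_j$ has cost at most $\sum_jB_j$. Apply (R2) to $\bigoplus_j\Phi_j/\sqrt{B_j}$. In particular, scalar maps of cost at most $B$ form a symmetric convex set in a finite-dimensional space. Integrating such maps against a signed measure therefore multiplies the cost bound by at most its total variation.
- **(R4)** If $\Phi$ has cost at most one, then $\|\Phi(S)\|^2$ is the loss of an instance in $\mathcal C_k(\kappa)$. Indeed, restricting the parameter to the span of the $2^k$ vectors $\beta_S$ preserves every minimizer.

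Let $c=\cosh h=1+2/b$. For $t,s\in[-1,1]$, define

$$R(t,s)=\sqrt{t^2+s^2+c^2-2cts-1},\qquad K(t,s)=c+1+t+s-R(t,s).$$

Here $R>0$, and $K$ vanishes when $t=-1$ or $s=-1$.

**Lemma A.5.** *For every nonempty $T$ and every $s\in[-1,1]$, the map $S\mapsto K(t_T,s)$ has cost at most $4\kappa$.*

*Proof.* Let $\gamma=(1+s)/2$. By the free product construction [15], there is a tracial $C^*$-probability space containing two things. The first is a family of orthogonal projections $(e_i)_{i\in T}$ that sum to one and have equal trace. The second is a projection $\Pi$ of trace $\gamma$ that is free from this family.

Let the algebra act by left multiplication on its $L^2$ space, with inner product $\mathrm{Re}\,\mathrm{tr}(\xi^*\xi')$. Take $\Pi L^2$ as the parameter space. For $i\in T$, set $X_i=\sqrt b\,e_i$ and $y_i=\sqrt b\,e_i\Pi$. Other sources have no data. Let $V=\langle\Pi,\cdot\rangle$ and $v=0$.

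The projection $e=\sum_{i\in S\cap T}e_i$ has trace $a=(1+t_T)/2$. The prediction is

$$z=V\beta_S=\mathrm{tr}\big[b\,\Pi e\Pi\,(1+b\,\Pi e\Pi)^{-1}\big],$$

and it has cost at most $\sqrt b$. We claim that $z=bK(t_T,s)/(4\kappa)$. Both sides vanish if $a\gamma=0$, so assume $a\gamma>0$.

For an element $\xi$, let $\chi_\xi$ be the compositional inverse of $\sum_{j\ge1}\mathrm{tr}(\xi^j)u^j$. Voiculescu's theorem [22] states that $(1+u)\chi_\xi(u)/u$ is multiplicative over free elements of nonzero trace. Since $\chi_e(u)=u/(a+u)$ and $\chi_\Pi(u)=u/(\gamma+u)$,

$$\chi_{\Pi e}(u)=\frac{u(1+u)}{(a+u)(\gamma+u)}.$$

For small $b$, the moment series of $\Pi e$ at $-b$ equals $-z$. This gives

$$b(a-z)(\gamma-z)-z(1-z)=0.$$

By analyticity, the identity holds for all $b>0$. This quadratic is nonpositive at $\min(a,\gamma)$, and $z<\min(a,\gamma)$. So $z$ is its smaller root, which equals $bK(t_T,s)/(4\kappa)$. Rule (R2) bounds the cost of $K$ by $4\kappa/\sqrt b\le4\kappa$. □

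**Lemma A.6.** *Let $0<\eta\le1$. Let $G$ be holomorphic and bounded by one on $E_{h+\eta}$, and real on $[-1,1]$. For every $T$, the map $S\mapsto G(t_T)$ has cost at most $\Lambda=10^5\kappa^2\eta^{-5}$.*

*Proof.* A constant has cost at most its absolute value, so assume $T\ne\emptyset$.

First, we diagonalize the kernel. Since $R^2=(c-ts)^2-(1-t^2)(1-s^2)$,

$$\frac1{R(t,s)}=\frac1\pi\int_0^\pi\frac{d\varphi}{c-ts-\sqrt{(1-t^2)(1-s^2)}\cos\varphi}.$$

The denominator is $c$ minus the inner product of two points on the unit sphere in $\mathbb R^3$, with heights $t$ and $s$. The Funk–Hecke formula therefore gives

$$\int_{-1}^1\frac{P_n(s)}{R(t,s)}\,ds=2Q_n(c)P_n(t),\qquad Q_n(c)=\frac12\int_{-1}^1\frac{P_n(u)}{c-u}\,du. \tag{8}$$

Direct differentiation shows that

$$\partial_t\partial_sK=\frac{(c^2-1)(c-ts)}{R^3}=-(c^2-1)\,\partial_c\frac1R.$$

Multiply by $P_n(s)$ and integrate over $s$, using equation (8). Then integrate in $t$ from $-1$, and integrate by parts in $s$. With $\mu_n=-2(c^2-1)Q_n'(c)$, we obtain

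$$K(t,1)-\int_{-1}^1K(t,s)P_n'(s)\,ds=\mu_n\int_{-1}^tP_n(u)\,du. \tag{9}$$

By Lemma A.5 and (R3), the left side has cost at most $4\kappa(2n+1)$ at $t=t_T$.

Second, we bound $\mu_n$ from below. Heine's formula [16, Section 14.12] states that

$$Q_n(c)=\int_0^\infty\big(c+\sqrt{c^2-1}\cosh u\big)^{-n-1}du.$$

The expression in parentheses is at most $e^{h+u}$, and its derivative in $c$ is at least one. Thus $-Q_n'(c)\ge\frac{n+1}{n+2}e^{-(n+2)h}$. Since $e^{-h}\sinh h=2\sqrt\kappa/(\sqrt\kappa+1)^2\ge1/(2\sqrt\kappa)$, we get

$$\mu_n\ge\frac{e^{-nh}}{4\kappa}. \tag{10}$$

Lastly, write $\mathsf T_j'=\sum_{n<j}\alpha_nP_n$. The bound on total variation gives $|\alpha_n|\le(2n+1)j$. By equations (9) and (10), $\mathsf T_j(t_T)$ has cost at most

$$1+\sum_{n<j}16\kappa^2(2n+1)^2j\,e^{nh}\le64\kappa^2(j+1)^4e^{jh}.$$

By (B2) and (R3), $G(t_T)$ has cost at most

$$128\kappa^2\sum_{j\ge0}(j+1)^4e^{-\eta j}\le\frac{128\cdot24\,\kappa^2}{(1-e^{-\eta})^5}\le\Lambda.\qquad\square$$

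*Proof of Theorem 3.1.* Expand $G(t,t')=\sum_ja_j(t)\mathsf T_j(t')$. Each $a_j$ is holomorphic on $E_{h+2\eta}$ and real on $[-1,1]$. Set

$$u_j=\tfrac12e^{(h+2\eta)j}a_j,\qquad v_j=e^{-(h+\eta)j}\mathsf T_j.$$

By (B1) and (B2), both are bounded by one on $E_{h+\eta}$. Moreover, $G(t,t')=\sum_j2e^{-\eta j}u_j(t)v_j(t')$. Define

$$\Phi_j(S)=\Big(u_j(t_T)+v_j(t_{T'}),\ \sqrt{2-u_j(t_T)^2},\ \sqrt{2-v_j(t_{T'})^2}\Big).$$

The square roots are holomorphic on $E_{h+\eta}$ and bounded by $\sqrt3$. By Lemma A.6, $\Phi_j$ has cost at most $\sqrt{10}\,\Lambda$. Also $\|\Phi_j\|^2=4+2u_j(t_T)v_j(t_{T'})$.

Let $\Phi=\sqrt\delta\bigoplus_je^{-\eta j/2}\Phi_j$. Since $\delta=\eta/(40\Lambda^2)$, its cost is at most $1/\sqrt2$. Its squared norm is

$$\|\Phi(S)\|^2=\frac{4\delta}{1-e^{-\eta}}+\delta\,G(t_T,t_{T'}). \tag{11}$$

Rule (R4) completes the proof. □

## A.3 Lower bounds in Theorem 2.1

**Lemma A.7.** *Let $\sigma>0$ and $r\ge1$. For a random index $\zeta$, let $f_\zeta=c_0-g_\zeta$ be the loss of an instance in $\mathcal C_k(\kappa)$, where $c_0$ is a constant. Suppose $\max_Sg_\zeta(S)\ge4\epsilon$ for every $\zeta$. Suppose also that $\mathbb E_\zeta\,g_\zeta(w)^2\lesssim k^{-r}$, uniformly over the allowed runs $w$, which include all subsets. Then selection needs at least $k^{r-1}$ runs for large $k$.*

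*Proof.* Consider an algorithm with $n\le k^{r-1}$ runs. Let $\mathbb P_\zeta$ be the law of its transcript and output. Let $\mathbb P_0$ be this law when the loss is the constant $c_0$. By the chain rule,

$$\mathbb E_\zeta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\zeta)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{i\le n}\mathbb E_\zeta\,g_\zeta(w^{(i)})^2\lesssim nk^{-r}.$$

Success requires $g_\zeta(\hat S)\ge2\epsilon$. Under $\mathbb P_0$, the output is independent of $\zeta$. By Markov's inequality, this event then has probability $\lesssim k^{-r}$. By Pinsker's inequality, its average probability under $\mathbb P_\zeta$ also tends to zero. □

In each case below, we may assume $r\ge2$. Otherwise $L\le\Delta$ for a large enough $C$, and the claimed bound is trivial.

*Noisy subset runs.* Let $\eta=h^2/(12L)$, and take $\delta$ from Theorem 3.1. Then $\log(1/\delta)=O(\log(\kappa L))$. Set

$$r=\Big\lfloor\frac{\log(\delta/(12\epsilon))}{\Gamma(h+3\eta)}\Big\rfloor. \tag{12}$$

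The function $(\psi_{h+3\eta}(t)/t)^r$ is bounded and holomorphic on $E_{h+3\eta}$. By (B1) and (B2), its Chebyshev partial sums converge uniformly on $E_{h+2\eta}$. Multiply a sufficiently long partial sum by $t^r/2$. This gives a real polynomial $\phi$, independent of $k$, such that

$$t^r\text{ divides }\phi,\qquad|\phi|\le1\text{ on }E_{h+2\eta},\qquad\phi(1)\ge\tfrac13e^{-r\Gamma(h+3\eta)}.$$

Draw $\zeta$ uniformly from $\{-1,1\}^k$. Let $T=\{i:\zeta_i=1\}$, let $T'$ be its complement, and let $\alpha=|T|/k$. Ellipses are convex and symmetric. Hence, Theorem 3.1 applies to $G(t,t')=-\phi(\alpha t-(1-\alpha)t')$. It produces the loss

$$\bar f_\zeta(x)=c_0-g_\zeta(x),\qquad g_\zeta(x)=\delta\,\phi\big(\langle\zeta,x\rangle/k\big).$$

By equation (12), $g_\zeta(\zeta)\ge4\epsilon$. By Khintchine's inequality, for every $x$,

$$\mathbb E_\zeta\,g_\zeta(x)^2\lesssim\mathbb E_\zeta\big(\langle\zeta,x\rangle/k\big)^{2r}\lesssim k^{-r}. \tag{13}$$

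Lemma A.7 gives $N_{\rm sub}\ge k^{r-1}$. With Lemma A.1, this is the first lower bound in equation (4).

*Noiseless subset runs.* Keep $r$, $\phi$ and $\zeta$ as above, and let $d=\deg\phi$. We add a random polynomial to the loss itself, so that it plays the role of noise.

For $j\le d$, let $\chi_j(x)=k^{-j/2}(x^A)_{|A|=j}$. Its norm is at most one and does not depend on $x$. By interpolation, $x^A$ is a polynomial in $t_A$ that depends only on $|A|$. Thus $\chi_j$ has cost $\lesssim1$, by Lemma A.6 and (R1).

Draw independent standard Gaussians $\xi_A$ for $|A|\le d$. For each $l\le d$, split every $A$ of size $l$ into its $\lfloor l/2\rfloor$ smallest elements $A'$ and the rest $A''$. Let $\Xi_l$ be the matrix with entry $\xi_A$ at position $(A',A'')$ and zeros elsewhere.

An $m\times m'$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt{m'}$ [10]. By Jensen's inequality, setting fixed entries to zero does not increase this expectation. So $\mathbb E\|\Xi_l\|\le2k^{\lceil l/2\rceil/2}$. With probability at least $0.99$, all the matrices

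$$N_l=\frac{k^{-\lceil l/2\rceil/2}}{200(d+1)}\,\Xi_l$$

have norm at most one. On this event, put $\chi'=\chi_{\lfloor l/2\rfloor}$, $\chi''=\chi_{\lceil l/2\rceil}$, and

$$\Psi_l=\big(\chi'+N_l\chi'',\ (\mathrm{Id}-N_l^\top N_l)^{1/2}\chi''\big).$$

This map has cost $\lesssim1$, and $\|\Psi_l\|^2=\|\chi'\|^2+\|\chi''\|^2+2\chi'^\top N_l\chi''$.

Append $\sqrt\theta\,\Psi_0,\dots,\sqrt\theta\,\Psi_d$ to the map $\Phi$ in equation (11). Choose $\theta>0$ independent of $k$, so that the total cost is at most one and $2\theta(d+1)\le\epsilon/2$. By (R4), some instance in $\mathcal C_k(\kappa)$ has loss

$$c_1-g_\zeta(x)+U(x),\qquad U(x)=\sum_{|A|\le d}s_{|A|}\xi_Ax^A,\qquad s_l=\frac{\theta\,k^{-(l+\lceil l/2\rceil)/2}}{100(d+1)}. \tag{14}$$

Here $c_1$ does not depend on $\zeta$ or $\xi$, and $|U|\le\epsilon/2$. Success again requires $g_\zeta(\hat S)\ge2\epsilon$.

Now answer runs by equation (14) for every value of $\xi$. A correct algorithm achieves $g_\zeta(\hat S)\ge2\epsilon$ with probability at least $0.99\cdot2/3$. We bound the information that it receives.

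By symmetry, $g_\zeta(x)=\sum_{|A|\le d}a_{|A|}\zeta^Ax^A$. Parseval's identity and equation (13) give $a_l^2\lesssim k^{-l-r}$. Also, $a_l$ is $2^{-l}$ times an average of $l$-th differences of $\delta\phi$ with step $2/k$. Hence $a_l^2\lesssim k^{-2l}$.

Let $m_\zeta=(a_{|A|}\zeta^A/s_{|A|})_{|A|\le d}$. The matrix $\mathbb E_\zeta\,m_\zeta m_\zeta^\top$ is diagonal, with entries

$$a_l^2/s_l^2\lesssim k^{\lceil l/2\rceil-\max(l,r)}\le k^{-\lfloor r/2\rfloor}. \tag{15}$$

Each run reveals a known linear functional of $\xi-m_\zeta$. Orthonormalize these functionals in order, and discard any that depend linearly on earlier ones. Given the past, each new observation has law $\mathcal N(-\langle u,m_\zeta\rangle,1)$, where the unit vector $u$ is determined by the past and the chosen run.

Let $\mathbb P_0$ be the law with $m_\zeta$ replaced by zero. By the chain rule and equation (15),

$$\mathbb E_\zeta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\zeta)\lesssim nk^{-\lfloor r/2\rfloor}.$$

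The last step of Lemma A.7 now gives $N_{\rm sub}\ge k^{\lfloor r/2\rfloor-1}$. With Lemma A.1, this proves equation (5).

*Noisy weighted runs.* Let $r$ be the largest even integer not exceeding $\log(1/(2\kappa\epsilon))/h$. Form $m=\lfloor k/2\rfloor$ pairs of sources, and give any remaining source no data. In each pair, assign opposite signs $\zeta_i$, uniformly and independently across pairs.

The dimension is $2r$, with coordinates $l=0,\dots,2r-1$. Set

$$H_\pm=\mathrm{diag}\Big(\frac{1\pm\cos(l\pi/r)}2\Big),\quad X_i=\Big(\frac bmH_{\zeta_i}\Big)^{1/2},\quad y_i=\frac{X_i\mathbf 1}{\sqrt{2rb}},\quad V=\frac{((-1)^l)_l}{\sqrt{2r}},\quad v=-1.$$

This instance satisfies equation (2). Let $s_\pm=1+\frac bm\sum_{i:\zeta_i=\pm1}w_i$, which lies in $[1,\kappa]$. Then

$$\beta_w=\big(\mathrm{Id}-(s_+H_++s_-H_-)^{-1}\big)\frac{\mathbf 1}{\sqrt{2rb}}.$$

Put $q=(\sqrt{s_-}-\sqrt{s_+})/(\sqrt{s_-}+\sqrt{s_+})$, so that $|q|\le\rho$. The Poisson kernel gives

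$$\frac2{s_+(1+\cos\varphi)+s_-(1-\cos\varphi)}=\frac1{\sqrt{s_+s_-}}\sum_{j\in\mathbb Z}q^{|j|}e^{\mathrm ij\varphi}.$$

Applying $V$ keeps only the frequencies $j\equiv r\pmod{2r}$. Therefore,

$$u:=-V\beta_w=\frac{2q^r}{\sqrt{b\,s_+s_-}\,(1-q^{2r})}.$$

We have $0\le u\le\|\beta_w\|\le1$ and $f=(1-u)^2$. So $g_\zeta=1-f$ lies between $u$ and $2u$.

For $S=\{i:\zeta_i=1\}$, we get $q=-\rho$ and $g_\zeta(S)\ge2\rho^r/\kappa\ge4\epsilon$. For any fixed $w$, we have $|q|\le|s_+-s_-|$. The difference $s_+-s_-$ is a sum of $m$ independent symmetric terms, each of size at most $b/m$. Khintchine's inequality gives $\mathbb E_\zeta\,g_\zeta(w)^2\lesssim k^{-r}$.

By Lemma A.7, $N_{\rm wt}\ge k^{r-1}$. This completes the proof of Theorem 2.1. □

## A.4 Proof of Proposition 3.2

The minor semi-axis of $E_h$ is $\sinh h=2\sqrt\kappa/(\kappa-1)$. It exceeds one exactly when $\kappa<3+2\sqrt2$. In that case, $E_{h-\eta}$ contains a disc around zero of radius greater than one, for small $\eta$. By Lemma A.3 and Cauchy's estimates, the coefficients $\bar f^{=j}(x)$ of $F_x$ decay geometrically, uniformly over the class.

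If $\kappa>3+2\sqrt2$, choose $\eta$ and $\nu$ with $\sinh(h+2\eta)<\nu<1$. For a small constant $a>0$, the function $G(t)=a/(1+t^2/\nu^2)$ is bounded by one on $E_{h+2\eta}$. By Theorem 3.1, some instance has $\bar f(x)=c_0+\delta G(\sum_ix_i/k)$.

Fix $j\ge1$. Each degree-$j$ coefficient of $\bar f$ is $2^{-j}$ times an average of $j$-th differences of $\delta G$ with step $2/k$. The points at which these differences are taken concentrate at zero. Hence, as $k\to\infty$,

$$\bar f^{=j}(\mathbf 1)\to\frac{\delta\,G^{(j)}(0)}{j!},\qquad\bar f^{=0}\to c_0+\delta G(0).$$

Thus, $e_r(\kappa)$ is at least $\delta$ times the absolute Taylor remainder of $G$ at $t=1$:

$$e_r(\kappa)\ge\frac{\delta a}{1+\nu^{-2}}\;\nu^{-2(\lfloor r/2\rfloor+1)}.$$

Since $\nu<1$, this grows geometrically. □
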